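\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{Posterior moments and credible interval coverage for the Weibull distribution under arbitrary priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual objective priors give the Weibull scale parameter infinite posterior moments. We show that no prior, proper or improper, can remove this defect without a severe loss of worst-case coverage. Consider a complete or Type II censored sample with at least two failures, an equal-tailed credible interval of any fixed level for the scale $\theta$, and the infimum of its coverage probability over the parameter space. If $\theta$ has a finite posterior moment of some positive order for even one sample, this infimum is zero. If the rate $\eta=1/\theta$ has such a moment, the infimum is at most an explicit constant $\rho$, equal to $(1-e^{-1})^n$ for a complete sample of size $n$. An infimum above $\rho$ forces polynomial lower bounds on both posterior tails of $\log\theta$. The constant is the best possible bound that is free of the level: an explicit prior makes all positive moments of $\eta$ finite and approaches $\rho$ as the level tends to one. The results extend to every Weibull quantile, and the bound $(1-e^{-1})^n$ for $\eta$ extends to random censoring.
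\end{abstract}

\end{frontmatter}

\section{Introduction}

The Weibull distribution is a standard model for lifetimes. Its density is
\begin{equation*}
f(x\,|\,\eta,\beta)=\beta\eta^{\beta}x^{\beta-1}e^{-(\eta x)^{\beta}},\qquad x>0,
\end{equation*}
where $\beta>0$ is the shape. We call $\eta>0$ the rate and $\theta=1/\eta$ the scale.

Objective priors for this model were studied by Sun \cite{sun}, and Tian et al.\ \cite{tian} review them for censored data. Their main attraction is frequentist coverage. In particular, the reference prior $1/(\eta\beta)$ gives exact intervals for complete and Type II censored samples \cite[Section 5.6]{tian}. Their posterior moments, however, may not exist. Sun and Speckman \cite{sunspeckman} found this for the Jeffreys, reference and matching priors and for some common proper priors. Ramos and Ramos \cite{ramos} treated the class $\eta^r\beta^q$ under right censoring, and showed that whenever the posterior is proper, all positive moments of $\eta$ and $\theta$ are infinite. Priors with power-law behavior in a larger family of models are studied in \cite{powerlaws}.

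These results concern priors of a prescribed form, and other priors do give finite moments. One may bound $\beta$ away from zero, as in Bousquet \cite{bousquet}, or design a prior for the purpose, as Fabrizi and Trivisano \cite{fabrizi} did for the log-normal mean. This raises the question of how far the conclusion of \cite{ramos} extends. Can some prior give both a finite posterior mean and credible intervals with reasonable coverage at every parameter value?

We answer this for equal-tailed intervals, from complete or Type II censored samples with at least two failures, without any assumption on the form of the prior. If the coverage at one credibility level is bounded away from zero, all positive posterior moments of $\theta$ are infinite. For $\eta$ the critical coverage is not zero. It is the probability $\rho$ that all the observed failures occur before time $\theta$. Minimal coverage above $\rho$ makes even a power of $|\log\eta|$ non-integrable. On the other hand, a modification of the reference prior gives $\eta$ all positive moments and has minimal coverage tending to $\rho$ as the level tends to one. For example, with ten uncensored observations, any prior giving $\eta$ a finite posterior mean has a $95\%$ interval whose coverage falls below $1.1\%$ at some parameter values.

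A link between coverage and heavy tails is known when the error probability $\alpha$ tends to zero. Wang and Ramdas \cite{wang} show that intervals for a normal mean with unknown variance must widen polynomially in $1/\alpha$. Gerard \cite{gerard} chooses priors with heavy posterior tails to obtain, from one observation, intervals that are valid as $\alpha\to0$. Our hypothesis involves a single level, so it places no direct constraint on extreme posterior quantiles. Our conclusion has the form of the theorem of Gleser and Hwang \cite{gleser} on confidence sets with zero minimal coverage, but the cause is different, since bounded exact intervals exist here.

Section 2 states the lower bounds and the examples showing their sharpness. Section 3 applies them to familiar priors and to random censoring. Section 4 covers other quantiles, and Section 5 discusses the scope of the results. The main proofs are in the appendices.

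\section{Posterior distribution}

Suppose that $n$ independent Weibull lifetimes are observed until the $m$th failure, where $2\le m\le n$. The case $m=n$ is a complete sample. The logarithms of the ordered failure times form a vector $Y$ with values in $\Y=\{y\in\R^m:y_1<\dots<y_m\}$. Put $\mu=\log\theta=-\log\eta$ and $\omega=(\mu,\beta)$. The density of $Y$ is a constant multiple of
\begin{equation}\label{lik}
L_y(\omega)=\chi_y(\omega)\prod_{i=1}^m h_\omega(y_i),
\end{equation}
where
\begin{equation*}
h_\omega(t)=\beta e^{\beta(t-\mu)},\qquad
\chi_y(\omega)=\exp\Big\{-\sum_{i=1}^m w_ie^{\beta(y_i-\mu)}\Big\},
\end{equation*}
with $w_i=1$ for $i<m$ and $w_m=n-m+1$. We can write $Y=\mu+Z/\beta$, where the law of $Z$ is free of the parameters.

A \emph{prior} is any nonzero $\sigma$-finite Borel measure $\pi$ on the parameter space. If $d(y)=\int L_y\,d\pi$ is finite, the posterior is proper and equals $\pi_y(d\omega)=L_y(\omega)\pi(d\omega)/d(y)$. Otherwise we set $\pi_y=0$. For $0<\alpha<1$, the equal-tailed credible interval for $\mu$ is
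\begin{equation*}
I_\alpha(y)=\{t\in\R:\ \pi_y(\mu\le t)\ge\alpha/2,\ \ \pi_y(\mu\ge t)\ge\alpha/2\},
\end{equation*}
which is empty when the posterior is improper. Its \emph{confidence coefficient} is
\begin{equation*}
c_\alpha(\pi)=\inf_{\mu\in\R,\ \beta>0}P_{\mu,\beta}\big(\mu\in I_\alpha(Y)\big).
\end{equation*}
The equal-tailed intervals for $\theta$ and $\eta$ are monotone images of $I_\alpha$, so they have the same coefficient. Finally, let
\begin{equation}\label{rho}
\rho=P(Z_m<0)=\sum_{j=m}^n\binom nj(1-e^{-1})^je^{-(n-j)}.
\end{equation}
For complete samples $\rho=(1-e^{-1})^n$. This is about $0.40$, $0.10$, $0.010$ and $0.0001$ for $n=2$, $5$, $10$ and $20$.

The next two theorems are proved in Appendices B and C.

\begin{theorem}\label{main}
Let $\pi$ be any prior, let $0<\alpha<1$, and let $y\in\Y$ be any sample for which the posterior is proper.
\begin{itemize}
\item[(i)] If $c_\alpha(\pi)>0$, then $E[\theta^k\,|\,y]=\infty$ for every $k>0$.
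\item[(ii)] If $c_\alpha(\pi)>\rho$, there are constants $A,C\in(0,\infty)$ such that
\begin{equation*}
\pi_y(\log\eta\ge t)\ge Ct^{-A}\quad\text{and}\quad\pi_y(\log\theta\ge t)\ge Ct^{-A}\qquad\text{for all }t\ge1.
\end{equation*}
The exponent $A$ depends only on $n$, $m$, $\alpha$ and $c_\alpha(\pi)$. In particular, $E[\eta^k\,|\,y]=\infty$ for every $k>0$, and $E[\,|\log\eta|^A\,|\,y]=\infty$.
\end{itemize}
\end{theorem}

The second theorem shows that $\rho$ in item (ii) cannot be replaced by a smaller constant valid for all $\alpha$. It also shows that $\theta^k$ in item (i) cannot be replaced by $\exp(|\log\theta|^a)$ for any $a<1$.

\begin{theorem}\label{sharp}
\leavevmode
\begin{itemize}
\item[(i)] Let $b>0$ and let $\pi$ have the density
\begin{equation}\label{extremal}
\pi(\eta,\beta)=\frac{1}{\eta^{1+mb}\,\beta}\Big(1-\frac b\beta\Big)^{m-1}\one\{\beta>b\}.
\end{equation}
For every $y\in\Y$, the posterior is proper and $E[\eta^k\,|\,y]<\infty$ for all $k>0$. Moreover, $c_\alpha(\pi)>0$ for all $\alpha\in(0,1)$, and $c_\alpha(\pi)\to\rho$ as $\alpha\to0$.
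\item[(ii)] For each $a\in(0,1)$ there is a prior such that, for every $y\in\Y$, the posterior is proper and $E[\exp(|\log\theta|^a)\,|\,y]<\infty$, while $c_\alpha(\pi)>0$ for all sufficiently small $\alpha$.
\end{itemize}
\end{theorem}

The constant $\rho$ arises as follows. When the posterior favors shapes that are much too large for the data, $\chi_y$ is close to the indicator of $\{\mu>y_m\}$. Such a posterior can remain spread out above $y_m$. We prove that, for most samples, it cannot be spread out below $y_m$, whatever the prior. It can therefore cover the true $\mu$ essentially only when $Y_m<\mu$, an event of probability $\rho$.

\begin{corollary}
If $c_\alpha(\pi)>0$ for some $\alpha$ and $\pi_y$ is proper, the posterior predictive distribution of a new lifetime has no finite moment of positive order. In particular, the mean time to failure has infinite posterior mean.
\end{corollary}
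\begin{proof}
The $k$th predictive moment is $E[\theta^k\,\Gamma(1+k/\beta)\,|\,y]$, and $\Gamma>1/2$ on $[1,\infty)$. Apply Theorem \ref{main}(i).
\end{proof}

\section{Applications}

Since $w_i\ge1$ and $z-e^z\le-|z|$ for all real $z$, the likelihood satisfies
\begin{equation}\label{likbound}
L_y(\omega)\le\beta^m\exp\Big\{-\beta\sum_{i=1}^m|y_i-\mu|\Big\}\le\beta^me^{-\beta(y_m-y_1)}.
\end{equation}

We begin with the priors $\eta^{-1}\beta^q$, $q>-m$. These are the members of the class $\eta^r\beta^q$ that give a proper posterior \cite{ramos}. They include the Jeffreys prior ($q=0$) and the reference prior ($q=-1$).

\begin{proposition}
Let $\pi(\eta,\beta)=\eta^{-1}\beta^q$ with $q>-m$. Then $c_\alpha(\pi)\to1$ as $\alpha\to0$, and $\pi_y(|\mu|\ge t)=O(t^{-(m+q)})$ as $t\to\infty$ for every $y\in\Y$.
\end{proposition}
\begin{proof}
The prior is $\beta^q\,d\mu\,d\beta$. By \eqref{likbound}, the unnormalized posterior density of $\mu$ is at most a constant times $(\sum_i|y_i-\mu|)^{-(m+q+1)}$. This gives propriety and the tail bound. An increasing affine change of the log lifetimes multiplies the prior by a constant. Hence, under $(\mu_0,\beta_0)$, the variable $U=\pi_Y(\mu\le\mu_0)$ has a law that is free of $(\mu_0,\beta_0)$. As $0<U<1$, we get $c_\alpha(\pi)=P(\alpha/2\le U\le1-\alpha/2)\to1$.
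\end{proof}

For complete and Type II censored samples, the infinite moments found in \cite{ramos} are thus a special case of Theorem \ref{main}. The proposition also shows that a power of $t$ is the right order in item (ii), and that the exponent must depend on the level.

Next we consider two natural remedies: a proper prior, and a lower bound on the shape.

\begin{proposition}
In each of the following cases, $c_\alpha(\pi)=0$ for every $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] The prior is proper and $\int\theta^k\,d\pi<\infty$ for some $k>0$.
\item[(ii)] The prior is $\eta^{-1}d\eta\,\nu(d\beta)$, where $\nu$ is supported in $[b,\infty)$ for some $b>0$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (i), $L_y$ is bounded by \eqref{likbound}, so the posterior is proper and $E[\theta^k\,|\,y]<\infty$. In case (ii) we may assume that $\pi_y$ is proper for some $y$, since otherwise the interval is always empty. For $0<k<mb$,
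\begin{equation*}
E[\theta^k\,|\,\beta,y]=\Big(\sum_{i=1}^mw_ie^{\beta y_i}\Big)^{k/\beta}\,\frac{\Gamma(m-k/\beta)}{\Gamma(m)}
\end{equation*}
is bounded on $\beta\ge b$. Both cases now follow from Theorem \ref{main}(i).
\end{proof}

Case (i) includes gamma, inverse gamma, log-normal and half-Cauchy priors on either $\theta$ or $\eta$, however diffuse, combined with any proper conditional prior for $\beta$.

We turn to the random censoring considered in \cite{ramos}. Let the $n$ lifetimes be censored at times $C_1,\dots,C_n\in(0,\infty]$ that are independent of the lifetimes and whose law is free of the parameters.

\begin{proposition}\label{random}
Let $\pi$ be any prior and $n\ge2$. Suppose that, under random censoring, the equal-tailed interval of some level has coverage at least $c>(1-e^{-1})^n$ at every parameter value. Then there is $A<\infty$ such that, for every right-censored sample of size $n$ with a proper posterior,
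\begin{equation*}
\pi(\log\eta\ge t\,|\,\mathrm{data})\ge Ct^{-A},\qquad t\ge1,
\end{equation*}
for some $C>0$. Hence all positive posterior moments of $\eta$ are infinite. This remains true if the interval is replaced by an arbitrary set whenever some observation is censored.
\end{proposition}
\begin{proof}
Take $m=n$, let $Y$ be the vector of ordered log lifetimes, and put $\zeta=(c-\rho)/2$. Under $(\mu,\beta)=(-t,1/(Rt))$ we have $Y_n=t(RZ_n-1)$. The probability that some observation is censored is therefore at most
\begin{equation*}
P(RZ_n>1/2)+P\big(\min_i\log C_i<-t/2\big).
\end{equation*}
This is at most $\zeta$ for a small fixed $R>0$ and all large $t$. For these parameter values,
\begin{equation*}
P\big(-t\in I_\alpha(Y),\ Y_n>-t\big)\ge c-\zeta-\rho=\zeta,
\end{equation*}
and Proposition \ref{ray} of Appendix A gives the result.
\end{proof}

\section{Other parametrizations}

In reliability work, $\theta$ is often replaced by the $p$-quantile $\theta_p=\theta\{-\log(1-p)\}^{1/\beta}$, $0<p<1$; see \cite{tian}. The scale itself corresponds to $p=1-e^{-1}$.

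\begin{corollary}
Theorems \ref{main} and \ref{sharp} remain true when $\theta$ and $\eta$ are replaced throughout by $\theta_p$ and $1/\theta_p$, the interval is the equal-tailed interval for $\theta_p$, and $\rho$ is replaced by
\begin{equation*}
\rho_p=\sum_{j=m}^n\binom njp^j(1-p)^{n-j}.
\end{equation*}
The exponent $A$ may then also depend on $p$.
\end{corollary}
\begin{proof}
With $\mu=\log\theta_p$, the density of $Y$ is a constant multiple of \eqref{lik} with each $w_i$ multiplied by $-\log(1-p)$. The appendices allow arbitrary positive weights, with $\rho$ defined as $P(Y_m<\mu)$. This is now the probability that at least $m$ of the $n$ lifetimes fall below $\theta_p$.
\end{proof}

For complete samples the threshold is $p^n$. For the tenth percentile it is $10^{-n}$.

\section{Discussion}

For complete and Type II censored samples, infinite posterior moments of the scale are a necessary consequence of uniform coverage of equal-tailed intervals. They cannot be removed by a better choice of objective prior. If such coverage is wanted, the scale should be summarized by posterior quantiles. The scale and the rate behave alike within the class $\eta^r\beta^q$, but over all priors their critical confidence coefficients are $0$ and $\rho$.

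The confidence coefficient is an infimum over the whole parameter space, and our proofs find the loss of coverage at values with $\beta\to0$ and $|\log\theta|\to\infty$. The results do not argue against a lower bound on $\beta$ that is known to hold. The constant $\rho$ is optimal over all levels, but we have not determined the best bound at a given level. We have not treated highest posterior density sets, and under random censoring we have treated only $\eta$.

\section*{Appendix A - Preliminaries}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Throughout the appendices, $w_1,\dots,w_m$ are arbitrary positive numbers, $W=\sum_iw_i$, and $\rho=P(Z_m<0)$. Constants may depend on $m$ and on the weights. We write $|\cdot|$ for Lebesgue measure of a set, $\|\cdot\|$ for the maximum norm, and $\log^+=\max(\log,0)$. Formula \eqref{lik} defines $L_y$ for all $y\in\R^m$, and
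\begin{equation}\label{score}
\frac{\partial}{\partial y_i}\log L_y(\omega)=\beta-w_ih_\omega(y_i).
\end{equation}

\begin{definition}
Let $B=J_1\times\dots\times J_m\subset\Y$ be a product of nondegenerate compact intervals. Write $J_m=[t_B,t_B+\ell]$ and $g=t_B-\max J_1>0$. We call $B$ a \emph{thin box} if $\ell\le g/4$. Given $B$, set
\begin{equation*}
u(\omega)=(\beta,s),\qquad s=\log^+h_\omega(t_B).
\end{equation*}
\end{definition}

Each point of $\Y$ is interior to arbitrarily small thin boxes. From the definition,
\begin{equation}\label{hbound}
\beta\le\|u(\omega)\|,\qquad h_\omega(t)\le\exp\{\|u(\omega)\|(1+|t-t_B|)\}.
\end{equation}
For a second parameter value $\omega'$ we write $u'=(\beta',s')=u(\omega')$. The first proposition says that, for most samples, two independent posterior draws of $u$ are either both bounded or relatively close.

\begin{proposition}\label{conc}
Let $B$ be a thin box and $\varepsilon>0$, and put
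\begin{equation*}
\mathcal S_K=\big\{(\omega,\omega'):\ \max(\|u\|,\|u'\|)\ge K,\ \ \|u-u'\|\ge\varepsilon\max(\|u\|,\|u'\|)\big\}.
\end{equation*}
There are $C$ and $K_0$, depending only on $B$ and $\varepsilon$, such that for every prior and every $K\ge K_0$,
\begin{equation*}
\int_B(\pi_y\otimes\pi_y)(\mathcal S_K)\,dy\le C/K.
\end{equation*}
\end{proposition}

\begin{proof}
Write $\Delta\beta=\beta'-\beta$, $\Delta s=s'-s$, and
\begin{equation*}
G_i=\frac{\partial}{\partial y_i}\log\frac{L_y(\omega')}{L_y(\omega)}=\Delta\beta-w_i\{h_{\omega'}(y_i)-h_\omega(y_i)\}.
\end{equation*}
For all $y\in B$ we have
\begin{align}
\Delta\beta\ge0\ \text{ and }\ \Delta s\le g\Delta\beta&\quad\Longrightarrow\quad G_1\ge\Delta\beta-w_1,\label{impA}\\
\Delta s\ge1+\ell|\Delta\beta|&\quad\Longrightarrow\quad-G_m\ge\tfrac12w_me^{\Delta s}-\Delta\beta.\label{impB}
\end{align}
To prove \eqref{impA}, put $v=t_B-y_1\ge g$. Then $\log h_{\omega'}(y_1)\le s'-\beta'v\le s-\beta v$. The last expression equals $\log h_\omega(y_1)$ if $s>0$ and is negative if $s=0$. Thus $h_{\omega'}(y_1)\le h_\omega(y_1)+1$.

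To prove \eqref{impB}, note that $s'>0$, so $h_{\omega'}(y_m)\ge e^{s'}\ge e^{\Delta s}$. Also $\log h_{\omega'}(y_m)-\log h_\omega(y_m)\ge\Delta s-\ell|\Delta\beta|\ge1$. Hence $h_{\omega'}(y_m)-h_\omega(y_m)\ge e^{\Delta s}/2$.

Let $\varepsilon_1=\varepsilon\min(2/g,g/2)$. Choose $\delta>0$ such that $1/\delta$ is an integer and $2\delta(1+g)\le\varepsilon_1\min(1,g)/4$. For $N\ge K$, partition $[0,2N)^2$ into squares of side $\delta N$. Consider two of these squares, $Q$ and $Q'$, containing points at distance at least $\varepsilon N$. Let $N(p,q)$ be the difference of these points, so that $\max(|p|,|q|)\ge\varepsilon$. For all $u\in Q$ and $u'\in Q'$, the vector $(\Delta\beta,\Delta s)/N$ is within $2\delta$ of $(p,q)$. Exchanging $Q$ and $Q'$ if necessary, we are in one of two cases.

If $|q|\le g|p|/2$, we may assume $p\ge\varepsilon_1$. Then $\Delta\beta\ge\varepsilon_1N/2$ and
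\begin{equation*}
g\Delta\beta-\Delta s\ge\{gp/2-2\delta(1+g)\}N\ge0.
\end{equation*}
By \eqref{impA}, $G_1\ge\varepsilon_1N/4$ when $K_0$ is large.

If $|q|>g|p|/2$, we may assume $q\ge\varepsilon_1$. Since $B$ is thin, $\ell|p|\le q/2$, and so
\begin{equation*}
\Delta s-\ell|\Delta\beta|\ge\{q/2-2\delta(1+\ell)\}N\ge\varepsilon_1N/4.
\end{equation*}
By \eqref{impB}, $-G_m\ge\frac12w_me^{\varepsilon_1N/4}-2N\ge\varepsilon_1N/4$ when $K_0$ is large.

In both cases there is an index $i$ such that $G_i$ has a fixed sign and $|G_i|\ge\varepsilon_1N/4$, for all $y\in B$, $u\in Q$ and $u'\in Q'$. Label the squares so that the sign is positive, and put
\begin{equation*}
F(y)=\int_{\{u\in Q\}}L_y\,d\pi,\qquad F'(y)=\int_{\{u\in Q'\}}L_y\,d\pi.
\end{equation*}
By \eqref{score} and \eqref{hbound}, each of these functions is identically zero, identically infinite, or finite, positive and continuous on $B$. If either is zero or infinite, then $\pi_y(u\in Q)\pi_y(u\in Q')=0$ on $B$. Otherwise let $r=\log(F'/F)$. If $\tilde y\in B$ is obtained from $y\in B$ by increasing the $i$th coordinate by $v$, then
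\begin{equation*}
L_{\tilde y}(\omega')L_y(\omega)\ge e^{\varepsilon_1Nv/4}L_{\tilde y}(\omega)L_y(\omega')\qquad(u\in Q,\ u'\in Q').
\end{equation*}
Integrating against $\pi\otimes\pi$ gives $r(\tilde y)-r(y)\ge\varepsilon_1Nv/4$. So the integral of $e^{-|r|}$ along each segment of $B$ in direction $i$ is at most $8/(\varepsilon_1N)$. Since $d\ge\max(F,F')$,
\begin{equation*}
\int_B\pi_y(u\in Q)\,\pi_y(u\in Q')\,dy\le\int_Be^{-|r(y)|}\,dy\le C_1/N,
\end{equation*}
where $C_1$ depends only on $B$ and $\varepsilon$.

The part of $\mathcal S_K$ on which $N\le\max(\|u\|,\|u'\|)<2N$ is covered by at most $(2/\delta)^4$ such pairs of squares. Summing over $N=2^jK$, $j\ge0$, proves the proposition.
\end{proof}

It follows that a posterior which is spread out below $y_m$ for many samples must put mass on bounded values of $u$.

\begin{proposition}\label{regular}
Let $B$ be a thin box, $t_1<t_2\le t_B$, $0<\alpha<1$ and $\zeta>0$. There is $K$, depending only on these quantities, with the following property. If, for some prior, the set
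\begin{equation*}
E=\{y\in B:\ \pi_y(\mu\le t_1)\ge\alpha/2,\ \ \pi_y(\mu\ge t_2)\ge\alpha/2\}
\end{equation*}
has $|E|\ge\zeta$, then there is $y\in E$ with
\begin{equation*}
\pi_y(\mu\le t_1,\ \|u\|<K)\ge\alpha^2/8\quad\text{and}\quad\pi_y(\mu\ge t_2,\ \|u\|<K)\ge\alpha^2/8.
\end{equation*}
\end{proposition}

\begin{proof}
Suppose that $\mu\le t_1$ and $\mu'\ge t_2$. Then
\begin{equation*}
s\ge(\beta-1)(t_B-t_1),\qquad s'\le\log^+\beta'+\beta'(t_B-t_2),
\end{equation*}
where the first inequality is checked separately for $\beta\ge1$ and $\beta<1$. Put $\Delta=\|u-u'\|$ and $N=\max(\|u\|,\|u'\|)$. Using $s\le s'+\Delta$ and $\beta'\le\beta+\Delta$, we obtain
\begin{equation*}
(t_2-t_1)\beta\le(t_B-t_1)+\log^+N+(1+t_B-t_2)\Delta.
\end{equation*}
Thus $\beta$, and in turn $\beta'$, $s'$ and $s$, are bounded by a constant times $1+\log^+N+\Delta$. The same bound then holds for $N$. Hence there is $\varepsilon>0$ such that $\Delta\ge\varepsilon N$ whenever $N$ is large. For this $\varepsilon$ and all large $K$, every such pair with $N\ge K$ belongs to $\mathcal S_K$.

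Take $K$ also large enough that the bound in Proposition \ref{conc} is less than $\zeta\alpha^2/8$. Then some $y\in E$ satisfies $(\pi_y\otimes\pi_y)(\mathcal S_K)\le\alpha^2/8$. For this $y$,
\begin{equation*}
\pi_y(\mu\le t_1,\ \|u\|<K)\;\pi_y(\mu\ge t_2,\ \|u\|<K)\ge\frac{\alpha^2}4-\frac{\alpha^2}8,
\end{equation*}
and each factor is at most one.
\end{proof}

The last proposition compares the normalizing constants $d(y)$ at successive dyadic scales, in the manner of a Harnack chain.

\begin{proposition}\label{ray}
Let $\varsigma\in\{-1,1\}$, $R>0$, $\zeta>0$ and $0<\alpha<1$. There is $A\in(0,\infty)$, depending only on these quantities, with the following property. Suppose that, for some prior and all $t$ beyond some $T_0>0$,
\begin{equation}\label{rayhyp}
P_{\varsigma t,\,1/(Rt)}\big(\varsigma t\in I_\alpha(Y),\ Y_m>\varsigma t\big)\ge\zeta.
\end{equation}
Then for every $y\in\Y$ with a proper posterior there is $C>0$ such that $\pi_y(\varsigma\mu\ge t)\ge Ct^{-A}$ for all $t\ge1$. If $m=n$, the same conclusion holds for every right-censored sample of size $n$ with a proper posterior.
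\end{proposition}

\begin{proof}
Increasing $T_0$ if necessary, assume \eqref{rayhyp} for $t\ge T_0$. For $T\ge T_0$, let $\omega^T=(\mu/T,T\beta)$, and let $\pi^T$ be the image of $\pi$ under this map. We have
\begin{equation*}
h_{\omega^T}(t)=Th_\omega(Tt),\qquad L_y(\omega^T)=T^mL_{Ty}(\omega).
\end{equation*}
So the posterior $\pi^T_y$ is the image of $\pi_{Ty}$, and its credible interval is $I^T(y)=I_\alpha(Ty)/T$.

Let $J=\{\tau:1\le\varsigma\tau\le2\}$. Applying \eqref{rayhyp} with $t=|\tau|T$ shows that $Y^\tau=\tau+R|\tau|Z$ satisfies
\begin{equation*}
P\big(\tau\in I^T(Y^\tau),\ Y^\tau_m>\tau\big)\ge\zeta,\qquad\tau\in J.
\end{equation*}
The vectors $Y^\tau$, $\tau\in J$, have uniformly bounded densities, and there is a compact set $S\subset\Y$ containing each of them with probability at least $1-\zeta/2$. Integrating over $\tau$ gives
\begin{equation*}
\int_S|V_T(y)|\,dy\ge\zeta_1,\qquad V_T(y)=J\cap I^T(y)\cap(-\infty,y_m),
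\end{equation*}
for some $\zeta_1>0$. Neither $S$, nor $\zeta_1$, nor the constants $\delta$, $K$, $H$ and $\kappa$ below depend on $T$ or $\pi$.

The set $V_T(y)$ is an interval of length at most one. With $\delta=\zeta_1/(8|S|)$, its length is therefore at least $4\delta$ on a subset of $S$ of measure at least $\zeta_1/2$. Cover $S$ by finitely many thin boxes with $\ell\le\delta$. If $y\in B$ and $|V_T(y)|\ge4\delta$, then $V_T(y)$ contains three consecutive points $t_1<t_2<t_3$ of $\delta\Z\cap J$, and $t_2<y_m-\delta\le t_B$. There are only finitely many triples $(B,t_1,t_2)$. Hence, for each $T$, one of them satisfies the hypothesis of Proposition \ref{regular} for the prior $\pi^T$, with a lower bound on $|E|$ that is free of $T$ and $\pi$.

Let $K$ be the largest of the resulting constants, and let all the boxes lie in $[-H,H]^m$. Use the event $\{\mu\ge t_2\}$ if $\varsigma=1$ and $\{\mu\le t_1\}$ if $\varsigma=-1$, and return to the original units. We obtain a sample $y^T\in[-HT,HT]^m$ with a proper posterior such that
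\begin{equation*}
\pi_{y^T}(\Omega_T)\ge\alpha^2/8,\qquad\Omega_T=\{\omega:\ \varsigma\mu\ge T,\ \|u(\omega^T)\|<K\},
\end{equation*}
where $u$ refers to the selected box. By \eqref{hbound}, for $\omega\in\Omega_T$ and $|t|\le2HT$,
\begin{equation}\label{small}
\beta\le K/T,\qquad h_\omega(t)\le e^{K(1+3H)}/T.
\end{equation}
By \eqref{score}, the oscillation of $\log L_y(\omega)$ over the cube $[-2HT,2HT]^m$ is then bounded uniformly in $T$ and $\omega\in\Omega_T$. So there is $\kappa\in(0,1)$ with
\begin{equation}\label{chain}
\int_{\Omega_T}L_y\,d\pi\ge\kappa\,d(y^T)\qquad\text{for all }y\in[-2HT,2HT]^m.
\end{equation}

Taking $y=y^{2T}$ gives $d(y^{2T})\ge\kappa\,d(y^T)$. Thus $d(y^{T_j})\ge\kappa^jd(y^{T_0})>0$ for $T_j=2^jT_0$. A fixed sample $y$ lies in the cube in \eqref{chain} for all large $T$. If its posterior is proper, then
\begin{equation*}
\pi_y(\varsigma\mu\ge T_j)\ge\kappa^{j+1}d(y^{T_0})/d(y)\qquad\text{for all large }j.
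\end{equation*}
By monotonicity in $t$, this is the claim with $A=\log_2(1/\kappa)$.

Finally, let $m=n$ and consider a right-censored sample with log times $y\in\R^n$. Up to a constant, its likelihood is $L_y(\omega)$ divided by the product of $h_\omega(y_i)$ over the censored observations. By \eqref{small}, this product is at most one on $\Omega_T$ for large $T$. So \eqref{chain} also holds for the censored likelihood when $T$ is large, and the same conclusion follows.
\end{proof}

\section*{Appendix B - Proof of Theorem \ref{main}}

\noindent Proof of item $(i)$: Suppose that $c_\alpha(\pi)>0$, and that $E[e^{k\mu}\,|\,y^0]<\infty$ for some $k>0$ and some sample $y^0$ with a proper posterior. Put $\zeta=c_\alpha(\pi)/3$. Under $(\mu,\beta)=(t,1/(Rt))$ we have $Y=t(1+RZ)$. Choose first $R$ and then $H>1$ so large that
\begin{equation*}
P(-2/R<Z_m\le0)\le\zeta,\qquad P(1+RZ_1<-H)\le\zeta.
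\end{equation*}
Outside these two events, $Y_m\le t$ implies $Y\in[-Ht,-t]^m$. We claim that
\begin{equation}\label{claim}
\sup_{y\in[-Ht,-t]^m}\pi_y(\mu\ge t)\to0\qquad\text{as }t\to\infty.
\end{equation}

Write $\Sigma=\sum_iy_i$ and $\Sigma_0=\sum_iy_i^0$, so that $L_y=\beta^me^{\beta\Sigma-m\beta\mu}\chi_y$ and $-mHt\le\Sigma\le-mt$. Let $\beta_*\ge0$ be the essential infimum of $\beta$ under $\pi$, and let $\varepsilon=k/(2mH)$. Some compact subset of $\R\times(0,\beta_*+\varepsilon]$ has positive prior mass. On this set $\chi_y\ge\exp(-We^{-\beta\mu})$ is bounded below, and therefore
\begin{equation*}
d(y)\ge C_1e^{(\beta_*+\varepsilon)\Sigma},
\end{equation*}
where $C_1>0$ is free of $y$ and $t$. For large $t$ we have $\Sigma\le\Sigma_0$, and $\chi_{y^0}\ge e^{-W}$ on $\{\mu\ge t\}$. Since $\chi_y\le1$, Markov's inequality gives
\begin{equation*}
\int_{\{\mu\ge t\}}L_y\,d\pi\le e^{W}e^{\beta_*(\Sigma-\Sigma_0)}\int_{\{\mu\ge t\}}L_{y^0}\,d\pi\le C_2e^{\beta_*\Sigma-kt}.
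\end{equation*}
Hence $\pi_y(\mu\ge t)\le(C_2/C_1)e^{\varepsilon mHt-kt}=(C_2/C_1)e^{-kt/2}$, which proves \eqref{claim}.

For large $t$, it follows that $t\notin I_\alpha(y)$ for all $y\in[-Ht,-t]^m$. Consequently $P(t\in I_\alpha(Y),\,Y_m\le t)\le2\zeta$, and \eqref{rayhyp} holds with $\varsigma=1$. Proposition \ref{ray} gives $\pi_{y^0}(\mu\ge t)\ge Ct^{-A}$, which contradicts $E[e^{k\mu}\,|\,y^0]<\infty$.

\medskip
\noindent Proof of item $(ii)$: At every parameter value,
\begin{equation*}
P_{\mu,\beta}\big(\mu\in I_\alpha(Y),\ Y_m>\mu\big)\ge c_\alpha(\pi)-\rho>0.
\end{equation*}
Apply Proposition \ref{ray} with $R=1$, $\zeta=c_\alpha(\pi)-\rho$ and both signs, and take the larger of the two exponents. The statements about moments follow by integrating the tail bounds. \qed

\section*{Appendix C - Proof of Theorem \ref{sharp}}

Both priors have the form $e^{mb\mu}\beta^{-m}\,\nu(d\mu,d\gamma)$, where $\gamma=\beta-b>0$. Let $\bar y$ be the mean of $y_1,\dots,y_m$ and let $D=y_m-\bar y>0$. The posterior is proportional to
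\begin{equation}\label{post}
e^{-m\gamma(\mu-\bar y)}\,\chi_y(\mu,b+\gamma)\,\nu(d\mu,d\gamma).
\end{equation}
For each $k\ge0$ there is $C_k$, free of $y$ and $\gamma$, such that
\begin{equation}\label{mass}
\int_\R e^{k\max(y_m-\mu,0)}\,e^{-m\gamma(\mu-\bar y)}\,\chi_y(\mu,b+\gamma)\,d\mu\le C_k\,\frac{e^{-m\gamma D}}{\gamma}.
\end{equation}
Indeed, the range $\mu>y_m$ contributes at most $e^{-m\gamma D}/(m\gamma)$. On the range $\mu<y_m$, the substitution $v=\beta(y_m-\mu)$ gives the bound
\begin{equation*}
\frac{e^{-m\gamma D}}{\beta}\int_0^\infty\exp\{(m+k/b)v-w_me^v\}\,dv.
\end{equation*}

\medskip
\noindent Proof of item $(i)$: The prior \eqref{extremal} corresponds to $\nu=\gamma^{m-1}d\mu\,d\gamma$. As $m\ge2$, the integral $\int_0^\infty\gamma^{m-2}e^{-m\gamma D}d\gamma$ is finite. By \eqref{mass}, the posterior is proper and all positive moments of $\eta=e^{-\mu}$ are finite.

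Let $(\mu_0,\beta_0)$ be the true parameter, and write $y=\mu_0+z/\beta_0$ and $\lambda=b/\beta_0$. By \eqref{post}, the posterior density of $t=\beta_0(\mu-\mu_0)$ and $r=\gamma/\beta_0$ is proportional to
\begin{equation*}
q_\lambda(t,r)=r^{m-1}e^{-mr(t-\bar z)}\exp\Big\{-\sum_{i=1}^mw_ie^{(r+\lambda)(z_i-t)}\Big\}.
\end{equation*}
Define $q_0$ by the same formula, and let $q_\infty=r^{m-1}e^{-mr(t-\bar z)}\one\{t>z_m\}$. For $t\ne z_m$, the function $\lambda\mapsto q_\lambda(t,r)$ is continuous on $[0,\infty]$. It is bounded by
\begin{equation*}
r^{m-1}e^{-mr(t-\bar z)}\exp\big\{-w_me^{r(z_m-t)}\one\{t<z_m\}\big\},
\end{equation*}
which is integrable by the computation used for \eqref{mass} with $k=0$.

Let $U_\lambda(z)$ be the probability of $\{t>0\}$ under the normalized $q_\lambda$. By dominated convergence it is continuous in $\lambda\in[0,\infty]$. By Fatou's lemma,
\begin{equation*}
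\phi_\alpha(\lambda)=P\big(\alpha/2<U_\lambda(Z)<1-\alpha/2\big)
\end{equation*}
is lower semicontinuous on the compact interval $[0,\infty]$. So it attains its minimum, and $c_\alpha(\pi)\ge\min_\lambda\phi_\alpha(\lambda)$.

Adding a constant $v$ to all coordinates of $z$ shifts the law of $t$ by $v$. Thus $v\mapsto U_\lambda(z+v)$ runs continuously from $0$ to $1$. Since $Z$ has a positive density on $\Y$, Fubini's theorem gives $\phi_\alpha(\lambda)>0$ for every $\lambda\in[0,\infty]$. Hence $c_\alpha(\pi)>0$.

If $z_m<0$, then $0<U_\lambda(z)<1$ for every $\lambda\in[0,\infty]$. Therefore $\lim_{\alpha\to0}\phi_\alpha(\lambda)\ge\rho$. For any $\varepsilon>0$, the open sets $\{\lambda:\phi_\alpha(\lambda)>\rho-\varepsilon\}$ increase as $\alpha$ decreases, and they cover $[0,\infty]$. By compactness, $c_\alpha(\pi)\ge\rho-\varepsilon$ for all small $\alpha$. Finally, $c_\alpha(\pi)\le\rho$ by Theorem \ref{main}(ii).

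\medskip
\noindent Proof of item $(ii)$: Since $a\in(0,1)$ is arbitrary, it suffices to obtain $E[\exp(|\mu-\bar y|^a/2)\,|\,y]<\infty$ in place of the stated moment. Take $b=1$ and an even integer $R$ with $R^a\ge10$ and $R^{1-a}\ge10$. For $j\ge1$, let
\begin{equation*}
l_j=R^j,\qquad\gamma_j=l_j^{a-1}/m,\qquad\Lambda_j=l_j(\Z+\tfrac12),
\end{equation*}
and let $\lceil\mu\rceil_j$ be the least point of $\Lambda_j$ that is not below $\mu$. Define $\nu=\sum_{j\ge0}\nu_j$, where
\begin{align*}
\nu_0&=\gamma^{m-1}\one\{\gamma>1\}\,d\mu\,d\gamma,\\
\nu_j&=\exp\{-l_j^a-l_j^{a-1}(\lceil\mu\rceil_j-\mu)\}\,d\mu\,\delta_{\gamma_j}(d\gamma),\qquad j\ge1.
\end{align*}
Let $f_j$ be the contribution of $\nu_j$ to the density of $\mu$ in \eqref{post}, and let $F_j=\int f_j\,d\mu$. For $j\ge1$,
\begin{equation*}
f_j(\mu)=\exp\{-l_j^a-l_j^{a-1}(\lceil\mu\rceil_j-\bar y)\}\,\chi_y(\mu,1+\gamma_j).
\end{equation*}
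Below, $C$ denotes constants depending only on $a$, $R$, $m$ and the weights. By \eqref{mass},
\begin{equation}\label{Fj}
F_0\le C\int_1^\infty\gamma^{m-2}e^{-m\gamma D}\,d\gamma,\qquad F_j\le Cl_j\exp(-l_j^a-l_j^{a-1}D)\quad(j\ge1).
\end{equation}

The same bounds hold with the extra weight $e^{\max(y_m-\mu,0)}$. So the posterior is proper and $E[e^{-\mu}\,|\,y]<\infty$, which controls the left tail. For the right tail, let $t=\mu-\bar y\ge D$. Then $f_0(\mu)=O(e^{-t})$. Also $t^a\le l_j^a+l_j^{a-1}t$, so
\begin{equation*}
e^{t^a/2}f_j(\mu)\le\exp(-l_j^a/2-l_j^{a-1}t/2),\qquad j\ge1.
\end{equation*}
The integrals of these bounds over $t>0$ are summable in $j$. This proves the moment condition.

It remains to bound the coverage from below. Let $(\mu_0,1/\sigma)$ be the true parameter. We find an event, of probability bounded away from zero, on which the posterior masses on both sides of $\mu_0$ are bounded away from zero. All bounds will be uniform in $\mu_0$ and $\sigma$, which gives $c_\alpha(\pi)>0$ for small $\alpha$.

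First suppose that $l_j\le\sigma<l_{j+1}$ for some $j\ge1$. As $R$ is even, $\Lambda_j$ and $\Lambda_{j+1}$ are at distance at least $l_j/2$. So for some $i\in\{j,j+1\}$, the distance from $\mu_0$ to $\Lambda_i$ is at least $l/(4R)$, where $l=l_i$. Consider the event
\begin{equation*}
\frac{l}{16R}\le\mu_0-y_m\le\frac{l}{8R},\qquad l\le D\le2l.
\end{equation*}
Its probability is a positive continuous function of $l/\sigma\in[1/R,R]$, and is therefore bounded below. Put $v=\lceil\mu_0\rceil_i$. On this event,
\begin{equation*}
v-l+\frac l{8R}\le y_m<\mu_0\le v-\frac l{4R},\qquad M:=\exp\{-l^a-l^{a-1}(v-\bar y)\}\ge e^{-4l^a}.
\end{equation*}
By \eqref{Fj} and the choice of $R$,
\begin{equation*}
F_0\le Ce^{-l},\qquad\sum_{1\le p<i}F_p\le Ce^{-10l^a},\qquad\sum_{p>i}F_p\le Ce^{-5l^a},
\end{equation*}
and each of these is at most $CM$. For the remaining term $f_i=M\exp\{l^{a-1}(v-\lceil\mu\rceil_i)\}\chi_y$, we distinguish three ranges.
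\begin{itemize}
\item On $(y_m,v]$ we have $f_i=M\chi_y$, with $0\le1-\chi_y\le We^{-(\mu-y_m)}$.
\item On $(v,\infty)$ its mass is at most $Ml\sum_{p\ge1}e^{-pl^a}\le CM$.
\item On $(-\infty,y_m]$ we have $v-\lceil\mu\rceil_i\le(8R+1)(y_m-\mu)$, because the left side is at most $l+y_m-\mu$ and vanishes unless $y_m-\mu\ge l/(8R)$. Since $l^{a-1}\le1$ and $\chi_y\le\exp(-w_me^{y_m-\mu})$, the mass here is at most $CM$.
\end{itemize}
Thus $\sum_pf_p$ is within $CM$ of $M\one_{(y_m,v]}$ in $L^1$. Each side of $\mu_0$ therefore has posterior probability at least $\{l/(16R)-C\}/(l+C)$. This exceeds $1/(32R)$ for all $j\ge j_0$, where $j_0$ is a constant.

Now suppose that $\sigma<l_{j_0}$, and put $\tau=\min(\sigma,1)$. The event
\begin{equation*}
\tau\le\mu_0-y_m\le2\tau,\qquad\tau\le D\le2\tau
\end{equation*}
has probability bounded below, because $\tau/\sigma\in[1/l_{j_0},1]$. On this event, \eqref{Fj} gives $\sum_jF_j\le C\tau^{1-m}$. If $|\mu-\mu_0|<\tau$ and $1/\tau<\gamma<2/\tau$, then $\chi_y\ge e^{-W}$ and $\gamma(\mu-\bar y)\le10$. Hence $f_0$ gives mass at least $e^{-W-10m}\tau^{1-m}$ to each side of $\mu_0$. Both posterior probabilities are again bounded below, which completes the proof. \qed

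\end{document}
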